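# Density and non-density theorems for strong vector optimization problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ideal minimization of cone-convex maps that are uniformly continuous on bounded sets and satisfy the diagonal quasi-convexity assumption of strong vector equilibrium theory. The ordering cone is normal. The constraint set $K$ is an unbounded closed convex subset of a reflexive Banach space, and its barrier cone has nonempty interior. The problems with a nonempty bounded solution set form an open set, and we ask whether this set is dense. In contrast with the scalar case, it need not be. When $K$ is asymptotically conical, as it always is in finite dimensions, we characterize its closure by a total ordering condition. If the ordering cone is not a ray, and either $K$ is asymptotically conical or the space is superreflexive, density holds exactly when $K$ is asymptotically a ray. The obstruction persists under cyclically monotone perturbations with the same regularity. However, every problem in the class is a limit of monotone strong vector equilibrium problems with nonempty bounded solution sets.

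**MSC:** 49K40; 90C29; 90C33

**Keywords:** strong vector equilibrium problems; ideal minimizers; nonemptiness and boundedness; asymptotic cone; density

## 1 Introduction

Let $K$ be a closed convex subset of a real reflexive Banach space $X$, and let $Y$ be a real normed space ordered by a closed convex pointed cone $C$. We write $u\le v$ for $v-u\in C$. Given $F:K\times K\to Y$, the strong vector equilibrium problem asks for $\bar x\in K$ such that

$$\text{(SVEP)}\qquad F(\bar x,y)\ge 0,\quad \forall y\in K.$$

Its basic instance is $F(x,y)=f(y)-f(x)$, the strong (or ideal) vector optimization problem

$$\text{(SVOP)}\qquad f(\bar x)\le f(y),\quad \forall y\in K.$$

The existence theory of (SVEP) goes back to Ansari, Oettli and Schläger [2]. It commonly uses proper quasi-convexity in the sense of Ferro [3]; see also Gong [4]. Wang [1] treated set-valued $F$ on sets whose barrier cone has nonempty interior. For continuous single-valued $F$, the assumptions of Theorem 3.1 of [1] read:

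- (W1) $F(x,x)=0$, and $F(x,y)\ge0$ implies $F(y,x)\le0$;
- (W2) $F(x,\cdot)$ is $C$-convex;
- (W3) if $x\in\operatorname{co}\{x_1,\dots,x_n\}$, then $F(x_i,x)\le0$ for some $i$.

Wang characterizes nonemptiness and boundedness of the solution set by an asymptotic cone, and then studies the persistence of this property under perturbation. Scalar predecessors are [5, 6]. Uderzo [7, 8] gives sufficient conditions of a different kind for the existence and stability of strong solutions.

Persistence is an openness statement, so one may ask whether the property is also *dense*. For scalar convex problems it is, since one can add $\varepsilon\|x\|^2$. Generic well-posedness of scalar convex problems was studied by Beer and Lucchetti [9], and Rocca [10] obtained density theorems for efficient solutions of vector problems. For strong solutions, adding a regularizing term usually destroys (W3), and with it the existence theory. To our knowledge, the density question has not been considered in this setting.

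We answer it for (SVOP), under the standing assumptions of Section 2. Section 3 shows that four values of $f$ can force the solution set to be empty or unbounded, and that the same is then true of all nearby problems. Section 4 proves that, on asymptotically conical sets, this is the only obstruction to approximation. It also determines the constraint sets for which density holds, among asymptotically conical sets and among all sets in superreflexive spaces. Finally, it shows that the obstruction disappears when monotone bifunctions are admitted as perturbations.

## 2 Notations and preliminaries

Throughout, $K$ is unbounded, closed and convex, and $\operatorname{int}\operatorname{barr}(K)\neq\emptyset$, where $\operatorname{barr}(K)=\{x^*\in X^*:\sup_K x^*<\infty\}$. The support function of $K$ is lower semicontinuous and finite on a ball, hence bounded on a smaller ball. So there is a continuous affine function $\ell$ with

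$$\ell(x)\ge 1+\|x\|,\quad\forall x\in K;$$

compare [11]. Let $\ell_0$ be its linear part, and put $K_N=\{x\in K:\ell(x)\le N\}$. The asymptotic cone $K^\infty=\{d:K+d\subseteq K\}$ is pointed, because $\ell_0(d)\ge\|d\|$ on it.

Let $C^*$ be the dual cone and $C_1^*=\{\xi\in C^*:\|\xi\|\le1\}$. We assume that $C\ne\{0\}$ is *normal*, that is, for some $\kappa>0$,

$$\|v\|\le\kappa\sup_{\xi\in C_1^*}|\xi(v)|,\quad\forall v\in Y.\tag{2.1}$$

This covers finite-dimensional $Y$ and the positive cones of normed lattices such as $\ell^p$ and $L_p$. Put $\delta(v)=\operatorname{dist}(v,-C)=\sup_{\xi\in C_1^*}\xi(v)$, and write $\xi f$ for $\xi\circ f$. An *ideal minimizer* of $f$ on $A$ is a point $x\in A$ with $f(x)\le f(y)$ for all $y\in A$. A *chain* is a totally ordered subset of $Y$.

The first lemma explains what (W3) means for (SVOP). A related scalar result is due to John [12].

**Lemma 2.1** *Let $f$ be continuous and $C$-convex on a convex set $A\subseteq X$. The following are equivalent:*

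*(a) $f$ has an ideal minimizer on every segment in $A$;*

*(b) there are no $\xi,\eta\in C^*$ and nondegenerate segment in $A$ along which $\xi f$ strictly increases and $\eta f$ strictly decreases;*

*(c) $F(x,y)=f(y)-f(x)$ satisfies (W3) on $A$.*

*In that case $f$ has an ideal minimizer on every nonempty bounded closed convex subset of $X$ contained in $A$.*

*Proof* (a)⇒(c). Let $z=\sum t_ix_i$ be a convex combination with all $t_i>0$, and suppose that $f(z)\not\le f(x_i)$ for all $i$. An ideal minimizer $c_i$ on $[z,x_i]$ then satisfies $f(z)-f(c_i)\in C\setminus\{0\}$. But $z$ is a convex combination of the $c_i$, which contradicts $C$-convexity.

(c)⇒(b). The midpoint of such a segment violates (W3).

(b)⇒(a). On a segment, the minimizers of each $\xi f$ form a compact interval. If these intervals have no common point, two of them are disjoint, and (b) fails in the gap.

For the last statement, let $B$ be such a subset. The sets $\{x\in B:f(x)\le f(y)\}$, $y\in B$, are weakly compact. By (a) and induction, they have the finite intersection property. □

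**Definition 2.1** Let $\mathcal P$ be the set of $C$-convex maps $f:K\to Y$ that are uniformly continuous on bounded sets and satisfy the conditions of Lemma 2.1. We give $\mathcal P$ the topology of uniform convergence on bounded sets. Let $S(f)$ be the solution set of (SVOP), and put

$$\mathcal G=\{f\in\mathcal P:S(f)\text{ is nonempty and bounded}\},$$

$$R(f)=\{d\in K^\infty:f(y+td)\le f(y),\ \forall y\in K,\ t>0\}.$$

The cone $R(f)$ is the one used in [1]. If $R(f)\neq\{0\}$, then $S(f)$ is empty or unbounded.

**Lemma 2.2** *A map $f\in\mathcal P$ belongs to $\mathcal G$ if and only if, for some $\xi\in C^*$, $\xi f(x)\to\infty$ as $\|x\|\to\infty$ in $K$. Moreover, $\mathcal G$ is open in $\mathcal P$.*

*Proof* Let $f\in\mathcal G$, $o\in S(f)$ and $N>\sup_{S(f)}\ell$. An ideal minimizer on $K\cap\{\ell=N\}$ is not in $S(f)$. Hence, for some $\xi\in C^*$,

$$\inf\{\xi f(x):x\in K,\ \ell(x)=N\}>\xi f(o).\tag{2.2}$$

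By convexity, (2.2) implies $\xi f(x)\to\infty$.

Conversely, let $\xi f(x)\to\infty$. Fix $o\in K$ and choose $N$ with $\{\xi f\le\xi f(o)\}\subseteq K_N$. For each $M\ge N$, the ideal minimizers on $K_M$ lie in $K_N$. So an ideal minimizer on $K_N$ is one on $K$, and $S(f)\subseteq K_N$.

Openness follows because (2.2) is an open condition on $f$. □

**Definition 2.2** A point $z\in K$ is an *escape point* of $f$ if $z=y+d$ with $y\in K$, $d\in K^\infty$ and $f(z)\not\le f(y)$. We denote the set of escape points by $E(f)$.

**Definition 2.3** The set $K$ is *asymptotically conical* if $\operatorname{dist}(x,K^\infty)/\|x\|\to0$ as $\|x\|\to\infty$ in $K$. It is *asymptotically a ray* if, in addition, $K^\infty$ is a ray.

By compactness, $K$ is asymptotically conical whenever $\dim X<\infty$. The same holds in any dimension if $K$ is the sum of a bounded set and a cone.

## 3 Stable failure of nonemptiness and boundedness

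A *level function* of $f\in\mathcal P$ is a function $h=\varphi\circ f$, where $\varphi:Y\to\mathbb R$ is Lipschitz, convex and nondecreasing. Such an $h$ is convex and continuous, and ideal minimizers of $f$ on a set minimize $h$ on that set. Therefore

$$h\text{ strictly increasing along }[a,b]\quad\Longrightarrow\quad f(a)\le f(b).\tag{3.1}$$

Components and boundaries are taken in $K$. The next lemma is a nonsmooth form of the classical fact that functions with parallel gradients are locally functionally dependent. Convex functions with common level sets were studied by Debreu [13]. Here the level sets may be disconnected, and this is the source of the obstruction.

**Lemma 3.1** *Let $h$ be a level function of $f\in\mathcal P$, let $r>\inf_K h$, and let $U$ be a component of $\{h>r\}$. Then $f$ has a constant value $c_U$ on the boundary of $U$, and $f\ge c_U$ on $U$.*

*Proof* Fix $o$ with $h(o)<r$. If $h(y)>r$, there is a unique point $\pi(y)=o+\mu(y-o)$ of $[o,y]$ at which $h=r$. Uniqueness makes $\pi$ continuous, and convexity gives

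$$\frac{r-h(o)}{h(y)-h(o)}\le\mu<1.\tag{3.2}$$

We claim that $f\circ\pi$ is constant on every segment $[y_0,y_1]\subseteq\{h>r\}$. This is clear if $o,y_0,y_1$ are collinear. Otherwise let $D$ be the triangle they span, put $y_t=(1-t)y_0+ty_1$, and write

$$a(t)=\pi(y_t)=o+\frac{y_t-o}{p(t)}.$$

Here $p(t)>1$ is the Minkowski functional of $(D\cap\{h\le r\})-o$ at $y_t-o$, so $p$ is convex. Thus $a$ is locally Lipschitz on $(0,1)$, with values in the relative interior of $D$.

Fix $\eta\in C^*$ and put $k=\eta f$. The convex functions $h$ and $k$ are locally Lipschitz on the relative interior of $D$. At a point $t$ where both $a$ and $k\circ a$ are differentiable, the directional derivatives at $a=a(t)$ satisfy

$$k'(a;\pm a'(t))=\pm(k\circ a)'(t),\qquad h'(a;\pm a'(t))=0.$$

Suppose $(k\circ a)'(t)\ne0$. Choose $u=\pm a'(t)$ with $k'(a;u)<0$, and put $u_\varepsilon=u+\varepsilon(a-o)$. For small $\varepsilon>0$ we have $k'(a;u_\varepsilon)<0$, while

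$$h'(a;-u_\varepsilon)\le h'(a;-u)+\varepsilon h'(a;o-a)\le\varepsilon(h(o)-r)<0.$$

On a short segment centered at $a$ with direction $u_\varepsilon$, the minimizers of $k$ and those of $h$ therefore lie on opposite sides of $a$. This contradicts the existence of an ideal minimizer. Hence the locally Lipschitz function $k\circ a$ has derivative zero almost everywhere on $(0,1)$. By continuity it is constant on $[0,1]$. Since $C^*$ separates the points of $Y$, the claim follows.

Thus $f\circ\pi$ is locally constant, and has a constant value $c_U$ on $U$. By (3.1), $f(y)\ge f(\pi(y))=c_U$ for $y\in U$. If $y\in U$ tends to a boundary point $b$, then $h(y)\to r$, so $\pi(y)\to b$ by (3.2). Hence $f(b)=c_U$. □

**Lemma 3.2** *Let $h$ be a level function of $f\in\mathcal P$. For $i=1,2$, let $y_i,x_i\in K$ and $z_i\in(y_i,x_i)$ satisfy $h(y_i)<h(z_i)$. If $h>\min\{h(z_1),h(z_2)\}$ on $[x_1,x_2]$, then $f(z_1)$ and $f(z_2)$ are comparable.*

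*Proof* Assume $r=h(z_1)\le h(z_2)$. The function $h$ strictly increases along $[z_i,x_i]$. So $(z_1,x_1]\cup[x_1,x_2]\cup[x_2,z_2)$ lies in one component $U$ of $\{h>r\}$. Now $z_1$ is on the boundary of $U$ and $z_2$ is in its closure. By Lemma 3.1, $f(z_1)=c_U\le f(z_2)$. □

**Theorem 3.1** *Let $f\in\mathcal P$, and let $z_i=y_i+d_i$ with $y_i\in K$ and $d_i\in K^\infty$ for $i=1,2$. Suppose that*

*(i) $f(z_i)\not\le f(y_i)$ for $i=1,2$;*

*(ii) $f(z_1)$ and $f(z_2)$ are incomparable.*

*Then*

*(I) $[d_1,d_2]$ contains a nonzero element of $R(f)$, so $S(f)$ is empty or unbounded;*

*(II) $\operatorname{span}R(f)$ has codimension at most one in $\operatorname{span}K^\infty$;*

*(III) the same conclusions hold for every $g\in\mathcal P$ that is sufficiently close to $f$ at $y_1,y_2,z_1,z_2$.*

*Proof* (I). By (i), $d_1$ and $d_2$ are nonzero. As $K^\infty$ is pointed, $0\notin[d_1,d_2]$. Suppose that $[d_1,d_2]\cap R(f)=\emptyset$, and put $I_T=[z_1+Td_1,z_2+Td_2]$. We first show that

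$$\inf_{x\in I_T}\delta(f(x))\to\infty\quad\text{as }T\to\infty.\tag{3.3}$$

Otherwise there are $T_n\to\infty$ and $x_n\in I_{T_n}$ such that $\delta(f(x_n))\le M$ and $x_n/T_n\to d\in[d_1,d_2]$. For $y\in K$, $t>0$, $\xi\in C_1^*$ and large $n$,

$$\xi f\Big(\big(1-\tfrac t{T_n}\big)y+\tfrac t{T_n}x_n\Big)\le\big(1-\tfrac t{T_n}\big)\xi f(y)+\tfrac t{T_n}M.$$

In the limit, $\xi f(y+td)\le\xi f(y)$. So $d\in R(f)$, a contradiction.

Let $y_i'$ be an ideal minimizer on $[y_i,z_i]$. By (i), $f(z_i)-f(y_i')\in C\setminus\{0\}$. Choose $\xi_0\in C^*$ positive on both of these vectors, and consider the level function

$$h=\max\{\xi_0f,\ \delta\circ f-\Lambda\}.\tag{3.4}$$

For large $\Lambda$, it equals $\xi_0f$ at the points $y_i'$ and $z_i$. By (3.3), Lemma 3.2 applies to $y_i'$, $z_i$ and $x_i=z_i+Td_i$ when $T$ is large. This contradicts (ii).

(II). Let $d\in K^\infty$. For all small $t\ge0$, conditions (i) and (ii) remain true with $d_1+td$ in place of $d_1$. So $[d_1+td,d_2]$ meets $R(f)$, and by (i) it does so at neither endpoint. Taking $t=0$ gives $d_2\in\operatorname{span}R(f)+\mathbb Rd_1$. Taking $t>0$ then gives $d\in\operatorname{span}R(f)+\mathbb Rd_1$.

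(III). Since $C$ is closed, (i) and (ii) are open conditions on the four values. □

The obstruction extends to bifunctions $G$ that are *cyclically monotone*, meaning that $\sum_{j=0}^{n-1}G(x_j,x_{j+1})\le0$ whenever $x_n=x_0$.

**Corollary 3.1** *Let $G:K\times K\to Y$ be cyclically monotone and uniformly continuous on bounded sets, and let it satisfy (W1)–(W3). Let $y_i\in K$ and $z_i\in y_i+K^\infty$. If none of*

$$G(y_1,z_1),\quad G(y_2,z_2),\quad G(z_1,z_2),\quad G(z_2,z_1)$$

*belongs to $-C$, then the solution set of (SVEP) for $G$ is empty or unbounded.*

*Proof* We use Rockafellar's construction of a potential [14]. Fix $o\in K$. For $\xi\in C_1^*$, let $\Phi_\xi(x)$ be the supremum of $\sum_j\xi G(x_j,x_{j+1})$ over all finite sequences in $K$ leading from $o$ to $x$. Then $\Phi_\xi$ is convex, it lies between $\xi G(o,\cdot)$ and $-\xi G(\cdot,o)$, and

$$\xi G(x,y)\le\Phi_\xi(y)-\Phi_\xi(x)\le-\xi G(y,x).\tag{3.5}$$

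Thus $\Phi=(\Phi_\xi)$ is a cone-convex map into $\ell^\infty(C_1^*)$ with the pointwise order, uniformly continuous on bounded sets.

Let $A\subseteq K$ be convex. Suppose that $x\in A$ is a dual solution, that is, $G(y,x)\le0$ for all $y\in A$. With $x_t=x+t(y-x)$, the inequality $0\le(1-t)G(x_t,x)+tG(x_t,y)$ gives $G(x_t,y)\ge0$. Letting $t\to0$ shows that $x$ is a solution on $A$. Together with (3.5), this shows that the solutions, the dual solutions and the ideal minimizers of $\Phi$ on $A$ coincide.

By (W3) and the KKM lemma, dual solutions exist on every segment. So $\Phi$ belongs to the class $\mathcal P$ for $\ell^\infty(C_1^*)$. By (3.5), it satisfies (i) and (ii) of Theorem 3.1. □

**Example 3.1** Let $K=C=\mathbb R^2_+$ and $f(x)=((x_1-x_2)^+,(x_2-x_1)^+)$. Then $f\in\mathcal P$, and $S(f)$ is the diagonal. The usual regularization $f+\varepsilon\|x\|_2^2(1,1)$, $0<\varepsilon<1$, is not in $\mathcal P$: its two components vary in opposite directions on $\{1\}\times[0,\frac12]$. Theorem 3.1 shows that no other regularization within $\mathcal P$ can succeed. If $g\in\mathcal P$ and $\|g-f\|_\infty<\frac12$ at the three points $(0,0)$, $(1,0)$, $(0,1)$, then $S(g)$ is empty or unbounded.

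## 4 Density analysis for (SVOP) and (SVEP)

Since $\mathcal P$ is in general not closed under addition, we need other operations that preserve it.

**Lemma 4.1** *Let $h$ be a level function of $f\in\mathcal P$, let $r>\inf_Kh$, and let $\mathcal U$ be a family of components of $\{h>r\}$. Define $f_{\mathcal U}=f-c_U$ on each $U\in\mathcal U$, and $f_{\mathcal U}=0$ elsewhere. Then $f_{\mathcal U}\in\mathcal P$ and $f_{\mathcal U}\ge0$.*

*Proof* If a segment $[a,b]$ lies in $\{h>r\}$, then on it $f_{\mathcal U}$ is zero or differs from $f$ by a constant. Otherwise $[a,b]\cap\{h\le r\}$ is a segment $[a',b']$, on which $f_{\mathcal U}=0$. On $[b',b]$, the map $f_{\mathcal U}$ equals $0$ or $f-f(b')$, and it is nondecreasing by (3.1). The situation between $a'$ and $a$ is symmetric. Hence $f_{\mathcal U}$ is $C$-convex on $[a,b]$, it has the ideal minimizer $b'$, and

$$\|f_{\mathcal U}(a)-f_{\mathcal U}(b)\|\le\|f(a)-f(a')\|+\|f(b)-f(b')\|.$$

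This gives uniform continuity on bounded sets. Nonnegativity follows from Lemma 3.1. □

**Lemma 4.2** *For every $f\in\mathcal P$ and every large $\rho$, there are $\hat f\in\mathcal P$ and $o\in S(\hat f)$ such that $\hat f=f$ on $K_\rho$ and*

$$\hat f(o+K^\infty)\subseteq\{\hat f(o)\}\cup f(E(f)).$$

*Proof* If $S(f)\ne\emptyset$, take $\hat f=f$ and any $o\in S(f)$. Otherwise let $u$ be an ideal minimizer on $K_\rho$. There are $\xi\in C^*$, $o\in K$ and $r$ with $\xi f(o)<r<\xi f(u)$. The set $K_\rho$ lies in one component $U$ of $\{\xi f>r\}$. Put $\hat f=f_{\{U\}}+c_U$. Then $\hat f(o)=c_U$ is the least value of $\hat f$. If $d\in K^\infty$ and $\hat f(o+d)\neq c_U$, then $o+d\in U$. In that case $\hat f(o+d)=f(o+d)$ and $o+d\in E(f)$. □

**Theorem 4.1** *Suppose that $K$ is asymptotically conical. For $f\in\mathcal P$, the following are equivalent:*

*(I) $f$ belongs to the closure of $\mathcal G$;*

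*(II) $f(E(f))$ is a chain.*

*Proof* (I)⇒(II) follows from Theorem 3.1.

(II)⇒(I). Fix a large $\rho$. We approximate $f$ on $K_\rho$. By Lemma 4.2, we may assume that there is $o\in S(f)$ such that $V=f(o+K^\infty)$ is a chain.

*Step 1. Minimization over growing balls.* For $\varepsilon>0$ and $x\in K$, put

$$\Gamma(x)=\{u\in K:\|u-x\|\le\varepsilon\ell(x)\}.$$

Let $g(x)$ be the least value of $f$ on $\Gamma(x)$, which exists by Lemma 2.1. Since $g(x)$ is a value of $f$ at distance at most $\varepsilon\ell(x)$ from $x$, we have $g\to f$ uniformly on $K_\rho$ as $\varepsilon\to0$.

The graph of $\Gamma$ is closed and convex, so $g$ is $C$-convex. For a segment $I$, the set $\Gamma(I)$ is convex and weakly compact. If an ideal minimizer of $f$ on $\Gamma(I)$ lies in $\Gamma(x)$, $x\in I$, then $x$ is an ideal minimizer of $g$ on $I$.

Any point of $\Gamma(x')$ can be brought into $\Gamma(x)$ by moving it toward $x$ through a distance of at most $(1+\varepsilon\|\ell_0\|)\|x-x'\|$. By symmetry and (2.1), $g$ is uniformly continuous on bounded sets. Thus $g\in\mathcal P$.

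*Step 2. The distant values of $g$ lie in $V$.* Since $K$ is asymptotically conical, there is $L\ge\rho$ such that, whenever $\ell(x)\ge L$, the set $\Gamma(x)$ contains a point $o+d$ with $d\in K^\infty$. Fix such an $x$, and write $g(x)=f(u)$ with $u\in\Gamma(x)$.

If $f(u)=f(o)$, then $g(x)\in V$. Otherwise choose $h=\xi f$, $\xi\in C^*$, with $h(o)<h(u)$. For $h(o)<r<h(u)$, the convex set $\Gamma(x)$ lies in one component $U$ of $\{h>r\}$. Both $[o,u]$ and $[o,o+d]$ meet the boundary of $U$. By Lemma 3.1, the point $u_r\in[o,u]$ at which $h=r$ satisfies $f(u_r)\in f([o,o+d])$. As $r\uparrow h(u)$, we have $u_r\to u$ by (3.2). Since $f([o,o+d])$ is compact, $g(x)\in V$.

*Step 3. Forcing growth.* If $V\ne\{f(o)\}$, choose $d_0\in K^\infty$ with $f(o+d_0)\ne f(o)$ and put $\gamma(t)=f(o+td_0)$. Otherwise put $\gamma(t)=f(o)+te$ with $e\in C\setminus\{0\}$. In both cases $\gamma$ is $C$-convex, nondecreasing and nonconstant on $[0,\infty)$, and $V\cup\gamma([0,\infty))$ is a chain. Define the $C$-convex map

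$$W(x)=\gamma\big((\ell(x)-L-1)^+\big).$$

If $\ell(x)\le L+1$, then $W(x)=f(o)\le g(x)$. If $\ell(x)\ge L$, both $W(x)$ and $g(x)$ belong to the chain above. So we can define $\tilde g(x)$ as the larger of $g(x)$ and $W(x)$.

For each $\xi\in C^*$ we have $\xi\tilde g=\max\{\xi g,\xi W\}$. Hence $\tilde g$ is $C$-convex and, by (2.1), uniformly continuous on bounded sets. It equals $g$ on $K_{L+1}$, and its values on $K\cap\{\ell\ge L\}$ form a chain. Every nondegenerate segment has a nondegenerate subsegment in one of these two sets, so $\tilde g$ satisfies Lemma 2.1(b).

Finally, $\xi W(x)\to\infty$ as $\|x\|\to\infty$ for some $\xi\in C^*$. By Lemma 2.2, $\tilde g\in\mathcal G$. Since $\tilde g=g$ on $K_\rho$, the proof is complete. □

Theorems 3.1 and 4.1 give a generic alternative.

**Corollary 4.1** *If $K$ is asymptotically conical, there is an open dense subset of $\mathcal P$ on which every $f$ satisfies one of the following: $S(f)$ is nonempty and bounded; or $R(f)\ne\{0\}$ and $\operatorname{span}R(f)$ has codimension at most one in $\operatorname{span}K^\infty$.*

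*Proof* Take the union of $\mathcal G$ and the complement of its closure. □

If $C$ is a ray, then (SVOP) is a scalar problem and $\mathcal G$ is dense. For other cones, the answer depends only on the shape of $K$ at infinity in the following cases. Recall that $X$ is superreflexive if it admits an equivalent uniformly convex norm [15].

**Theorem 4.2** *Suppose that*

*(i) $C$ is not a ray;*

*(ii) $K$ is asymptotically conical, or $X$ is superreflexive.*

*Then $\mathcal G$ is dense in $\mathcal P$ if and only if $K$ is asymptotically a ray. The "if" part holds without (i) and (ii).*

*Proof* If $K^\infty$ is a ray, the hypotheses of Theorem 3.1 can never hold: its conclusion (I) would put $d_1$ in $R(f)$, contrary to its hypothesis (i). So $f(E(f))$ is always a chain, and Theorem 4.1 gives the "if" part.

Now suppose that $K$ is not asymptotically a ray. Assume $0\in K$. Let $e_1,e_2$ generate the two edges of a two-dimensional section of $C$. Then $\alpha e_1$ and $\beta e_2$ are incomparable for all $\alpha,\beta>0$.

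If $p_1,p_2\ge0$ are convex Lipschitz functions on $K$ with $p_1p_2=0$, then

$$f=p_1e_1+p_2e_2\in\mathcal P.\tag{4.1}$$

Indeed, on any segment either one $p_i$ vanishes identically or, by connectedness, the two have a common zero.

*Case 1: $K$ is asymptotically conical.* Then $K^\infty$ contains linearly independent vectors $d_1,d_2$. Choose $a\in X^*$ with $a(d_1)=1$ and $a(d_2)=-1$, and take $p_1=a^+$, $p_2=(-a)^+$. By Theorem 3.1 with $y_1=y_2=0$, the map (4.1) is not in the closure of $\mathcal G$.

*Case 2: $X$ is superreflexive.* Take the norm uniformly convex, and choose $\ell$ for this norm. The sets

$$\Sigma_T=\{x/\ell(x):x\in K,\ \ell(x)\ge T\}$$

decrease with $T$ and lie in the unit ball. Put $\Delta=\lim_{T\to\infty}\operatorname{diam}\Sigma_T\le2$. If $\Delta=0$, then $x/\ell(x)$ converges in norm as $\|x\|\to\infty$, and $K$ is asymptotically a ray. So $\Delta>0$.

Choose $x_n,x_n'\in K$ with $\ell(x_n),\ell(x_n')\to\infty$ such that $u_n=x_n/\ell(x_n)$ and $v_n=x_n'/\ell(x_n')$ satisfy $3\Delta/4<\|u_n-v_n\|\to\Delta$. After passing to a subsequence,

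$$\|u_n-v_m\|\ge\Delta/4,\quad\forall n,m.\tag{4.2}$$

To see this, note that for $i<j<k$ the numbers $\|u_i-v_j\|$, $\|u_i-v_k\|$, $\|u_j-v_k\|$ cannot all be less than $\Delta/4$, since their sum is at least $\|u_j-v_j\|$. Ramsey's theorem gives (4.2) for $n<m$, and a second application gives it for $n>m$.

By uniform convexity, there is $\sigma\in(0,\Delta)$ such that, for every $\phi\in X^*$ of norm one,

$$\operatorname{diam}\{a\in X:\|a\|\le\Delta+\sigma,\ \phi(a)\ge\Delta-\sigma\}<\Delta/8.\tag{4.3}$$

Fix $T>\ell(0)$ with $\operatorname{diam}\Sigma_T\le\Delta+\sigma$. Discarding finitely many terms, we may assume that $u_n,v_n\in\Sigma_T$ and $\|u_n-v_n\|\ge\Delta-\sigma/2$. Choose $\phi_n\in X^*$ of norm one with $\phi_n(u_n-v_n)=\|u_n-v_n\|$, and define

$$p_1(x)=\sup_n\big[\phi_n(x-\ell(x)v_n)-(\Delta-\sigma)\ell(x)-2T\big]^+,$$

$$p_2(x)=\sup_n\big[\phi_n(\ell(x)u_n-x)-(\Delta-\sigma)\ell(x)-2T\big]^+.$$

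These functions are convex and Lipschitz. If $p_1(x)>0$, then $\ell(x)>T$, and (4.3) gives $\|x/\ell(x)-u_n\|<\Delta/8$ for some $n$. Similarly, $p_2(x)>0$ implies $\ell(x)>T$ and $\|x/\ell(x)-v_m\|<\Delta/8$ for some $m$. By (4.2), $p_1p_2=0$. So (4.1) defines $f\in\mathcal P$, and $f(0)=0$.

Fix $N$ with $N\sigma/2\ge1+3\ell(0)+2T$. For large $n$, the points $z_n=Nu_n$ and $z_n'=Nv_n$ lie in $(0,x_n)$ and $(0,x_n')$ respectively. Moreover, $\ell(z_n)$ and $\ell(z_n')$ differ from $N$ by at most $\ell(0)$. Hence

$$p_1(z_n),\ p_2(z_n')\ \ge\ N\sigma/2-3\ell(0)-2T\ \ge\ 1.$$

Thus $f(z_n)=\alpha_ne_1$ and $f(z_n')=\beta_ne_2$, with $\alpha_n,\beta_n$ in a fixed compact interval $[1,M]$.

Choose $\xi_0\in C^*$ positive on $e_1$ and $e_2$, and let $B=\{x\in K:\|x\|\le N\}$. By compactness of $[1,M]^2$, every $g\in\mathcal P$ close enough to $f$ on $B$ has the following two properties for all large $n$:

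- $g(z_n)$ and $g(z_n')$ are incomparable;
- $\xi_0g(z_n)$ and $\xi_0g(z_n')$ exceed $\xi_0g(0)$.

Suppose that such a $g$ belongs to $\mathcal G$. Define $h$ by (3.4), with $g$ in place of $f$ and with $\Lambda$ so large that $h=\xi_0g$ on $B$. By Lemma 2.2, $h(x)\to\infty$ as $\ell(x)\to\infty$. So $\inf_{[x_n,x_n']}h\to\infty$, whereas $h$ is bounded on $B$. For large $n$, Lemma 3.2 makes $g(z_n)$ and $g(z_n')$ comparable, a contradiction. □

In finite dimensions, Theorem 4.2 says that for a cone $C$ other than a ray, $\mathcal G$ is dense exactly when $\dim K^\infty=1$. In infinite dimensions, the asymptotic cone alone does not decide the question.

**Example 4.1** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and

$$K=\Big\{(t,x)\in\mathbb R\times\ell^2:\ \|x\|\le t,\ \sum_n x_n^2/n^2\le t\Big\}.$$

The barrier cone has nonempty interior, and $K^\infty=\mathbb R_+\times\{0\}$. If $(b_n)$ is the standard basis of $\ell^2$, then $(n^2,n^2b_n)\in K$. So $K$ is not asymptotically conical, and $\mathcal G$ is not dense by Theorem 4.2. Yet $f(E(f))$ is a chain for every $f\in\mathcal P$, because $K^\infty$ is a ray. Hence the assumption on $K$ in Theorem 4.1 cannot be omitted.

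By Corollary 3.1, cyclically monotone perturbations do not remove the obstruction of Theorem 3.1. Our last theorem shows that monotone perturbations always do. It needs only the standing assumptions, and its proof uses the classical perspective transform.

**Theorem 4.3** *For every $f\in\mathcal P$ there are continuous bifunctions $F_n:K\times K\to Y$ such that*

*(I) $F_n$ satisfies (W1)–(W3), and $F_n(x,y)+F_n(y,x)=0$ for all $x,y\in K$;*

*(II) the solution set of (SVEP) for $F_n$ is nonempty and bounded;*

*(III) $F_n(x,y)\to f(y)-f(x)$ uniformly on bounded sets.*

*Proof* It suffices to approximate on a given bounded set. By Lemma 4.2, after translating and choosing $\ell$ anew, we may assume that $0\in S(f)$ and $f(0)=0$. Put $h=\delta\circ f$. Then $h(0)=0$, and $\|f\|\le\kappa h$ by (2.1).

Fix $r>0$. Let $f_r$ be the map of Lemma 4.1 for the family of all components of $\{h>r\}$. It vanishes on $Z=\{h\le r\}$, and $\|f-f_r\|\le\kappa r$ on $K$.

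For $0<\varepsilon<1/\ell(0)$, put

$$w(x)=1+\varepsilon\ell(x),\qquad P(x)=\frac{x}{w(x)},\qquad \psi(u)=1-\frac{1-\varepsilon\ell_0(u)}{1+\varepsilon\ell(0)}.$$

Then $P(K)\subseteq K$, the function $\psi$ is affine, and $\psi(Px)=1-1/w(x)\in(0,1)$. So $P$ is injective, with inverse $u\mapsto u/(1-\psi(u))$. For a convex combination $x=\sum t_ix_i$ we have

$$Px=\sum_i\frac{t_iw(x_i)}{w(x)}\,Px_i.\tag{4.4}$$

In particular, $P(K)$ is convex. Fix $e\in C\setminus\{0\}$, and define on $P(K)$

$$q=\max\{h,r\psi\},\qquad g=f_r+rq\,e.$$

The map $g$ is continuous and $C$-convex. We have $q\le r$ on $Z$, and $q=h>r$ off $Z$. If a segment in $P(K)$ meets $Z$, a minimizer of $q$ on it lies in $Z$ and is an ideal minimizer of $g$. If the segment misses $Z$, an ideal minimizer of $f$ on it is also one of $g$. So $g$ satisfies the conditions of Lemma 2.1. Define

$$F(x,y)=w(x)w(y)\big[g(Py)-g(Px)\big].$$

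This bifunction is continuous and skew-symmetric, so it satisfies (W1). Formula (4.4) and the $C$-convexity of $g$ give (W2). Formula (4.4) and Lemma 2.1(c) give (W3).

A point $x$ solves (SVEP) for $F$ exactly when $Px$ is an ideal minimizer of $g$ on $P(K)$. Note that $q(0)=r\psi(0)<r/2$. The set

$$P(K)\cap\{\psi\le\tfrac12\}=P(K_{1/\varepsilon})$$

is bounded, closed and convex, and $q>r/2$ outside it. Hence $q$ attains its minimum on $P(K)$. It does so at a point of $Z$, and that point is an ideal minimizer of $g$.

Conversely, an ideal minimizer $u$ satisfies $g(u)\le g(0)=rq(0)e$. Since $f_r\ge0$, this forces $q(u)\le q(0)$, so $u\in P(K_{1/\varepsilon})$. Thus the solution set is nonempty and contained in $K_{1/\varepsilon}$.

Finally, as $\varepsilon\to0$, we have $w\to1$ and $P\to\mathrm{id}$ uniformly on bounded sets. Also $|q-h|\le r$. Therefore, for every bounded $B\subseteq K$,

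$$\limsup_{\varepsilon\to0}\ \sup_{x,y\in B}\|F(x,y)-f(y)+f(x)\|\le2\kappa r+2r\|e\|\Big(r+\sup_Bh\Big).$$

The right-hand side tends to $0$ with $r$, which proves (III). □

**Remark 4.1** The problem of Example 3.1 is therefore a limit of equilibrium problems that satisfy the assumptions of Theorem 3.1 of [1] and have nonempty bounded solution sets. By Corollary 3.1, it is not a limit of such problems that are also cyclically monotone and uniformly continuous on bounded sets. For scalar problems this distinction does not arise, since adding $\varepsilon\|x\|^2$ stays within optimization.

**Remark 4.2** We have not decided whether assumption (ii) can be removed from Theorem 4.2. Nor do we claim that Theorem 4.3 remains true when $f(y)-f(x)$ is replaced by an arbitrary monotone bifunction satisfying (W1)–(W3).
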